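# EXACT WORST-CASE RATES OF ONE-LEVEL SCHWARZ METHODS FOR OBSTACLE PROBLEMS WITH A MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much an obstacle can slow down an overlapping Schwarz method with exact local solvers and no coarse space. The operator is a symmetric scalar elliptic operator of second order, or a finite element approximation whose off-diagonal entries are nonpositive. For the multiplicative method, the worst reduction of the energy error over all obstacles, loads and feasible initial guesses equals that of the linear equation, after any number of sweeps. For the additive method with damping $\rho\le 1/N$, where $N\ge2$ bounds the number of overlaps, each step reduces the energy error at least by the factor $\max\{(1-\rho\lambda)^2,1-\rho\}$. Here $\lambda>0$ is the bottom of the spectrum of the linear additive operator. This factor is best possible if $\lambda\le1/2$, in which case it is the linear one, or if some part of the domain is covered only once. The same bounds hold for convex pointwise nonlinearities. Both can fail without the sign condition.

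## 1. INTRODUCTION

For a symmetric linear elliptic equation, the speed of a Schwarz method is a spectral quantity. Let $P_1,\dots,P_J$ be the energy projections onto the subdomain spaces. The additive method is governed by the extreme spectral values of $T=\sum_iP_i$. The multiplicative method is governed by the norm of $Q=(I-P_J)\cdots(I-P_1)$, which is given by the identity of Xu and Zikatanov [15].

For an obstacle problem the local solvers are nonlinear, and the contact set changes during the iteration. Badea and Wang [2] found that, when the additive method starts below the solution, its error obeys the recurrence $e_{n+1}=(I-\rho T_n)e_n$, where $T_n$ is a sum of projections onto convex sets. They deduced the factor $1-2\rho(2+C_0)^{-1}+\rho^2|\tau|^2$ for the squared error. Here $C_0$ measures the stability of decompositions that respect the constraint, and $|\tau|$ measures the overlap. The likeness of their recurrence to the linear one suggests a question: *can the constrained iteration ever be slower than the linear iteration on the same subdomains?*

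Several comparisons are known. Convergence proofs by monotonicity and maximum principles are due to Lions [6], Kuznetsov, Neittaanmäki and Tarvainen [5], and Zeng and Zhou [16], among others. Tai [11] proved that, for a start below the solution, the rate is of the same order as in the linear case. Energy estimates for arbitrary feasible starts were given by Badea, Tai and Wang [1], Tai [12] and Park [7], and estimates independent of a semilinear term by Park [8]. These are upper bounds derived from a chosen stable decomposition. They are not expressed in terms of the true linear rate.

Exact comparisons are known in the absence of overlap. Taylor, Hendrickx and Glineur [13] showed that the proximal gradient method has the same worst-case rate as the gradient method. The work closest to ours is that of Park [9], who extends the Xu–Zikatanov identity to composite problems, with a constant defined by a nonlinear variational problem. He shows that the linear factor is an upper bound for the block Gauss–Seidel method with a definite quadratic part and a block separable convex term. He also points out that this comparison can fail for overlapping subspaces.

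Our aim is to prove the comparison for arbitrary overlaps, under the maximum principle already used in [2]. Let $\mathcal E$ denote the energy error and let $\lambda$ be the bottom of the spectrum of $T$. For exact local solvers, no coarse space and any feasible start, we obtain

$$\mathcal E(u_n)\le\|Q^n\|^2\,\mathcal E(u_0)\qquad\text{and}\qquad \mathcal E(u_n)\le\max\{(1-\rho\lambda)^2,\,1-\rho\}^n\,\mathcal E(u_0)$$

for the multiplicative and the additive method, respectively. The second estimate requires a constant $\rho\le1/N$, where $N\ge2$ bounds the number of overlaps. The first estimate is always sharp. The second is sharp if $\lambda\le1/2$ or if some part of the domain is covered only once. Thus the worst-case behavior of the nonlinear methods can be read off from a linear problem, even for rough coefficients and irregular subdomains.

The two proofs are different. For the multiplicative method we show that, at a worst initial guess, the residual would be a left eigenvector of an operator dominated by $Q^*Q$. A comparison of Perron–Frobenius type (cf. [14]) excludes this. For the additive method we build a partition of unity from the resolvent of $T$. We estimate it with the classical ground state representation, which goes back to Jacobi; see [3] for local and nonlocal versions.

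Section 2 proves the estimates and their sharpness under two abstract assumptions. Section 3 verifies the assumptions in Sobolev spaces. Section 4 does so for finite elements, and shows that a single flat triangle can destroy the result.

## 2. AN ABSTRACT COMPARISON THEORY

**2.1. Two iterative schemes.** Let $(X,m)$ be a finite complete measure space, and write $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(X,m)$. Let $V\subset L^2(X,m)$ be a nonzero real Hilbert space with inner product $a(\cdot,\cdot)$ and norm $\|\cdot\|$. Pointwise relations are understood almost everywhere, and $v^\pm=\max(\pm v,0)$. The following assumption is in force throughout this section.

**A1:** *The embedding $V\subset L^2(X,m)$ is compact, the map $v\mapsto v^+$ is continuous from $V$ into $V$, and $a(v^+,v^-)\le0$ for all $v\in V$.*

It implies

$$\|v^+\|^2\le a(v,v^+),\qquad a(v,v^-)\le-\|v^-\|^2,\qquad \|\,|v|\,\|\le\|v\|. \tag{2.1}$$

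For $f\in V'$ we minimize

$$F(v)=\tfrac12\|v\|^2-f(v)+\Phi(v),\qquad \Phi(v)=\int_X j(x,v(x))\,dm. \tag{2.2}$$

The integrand $j:X\times\mathbf R\to[0,\infty]$ is jointly measurable, and is convex and lower semicontinuous in its second variable. We assume that $K=\{v\in V:\Phi(v)<\infty\}$ is not empty. One-sided and two-sided obstacle problems arise when $j(x,\cdot)$ is the indicator function of an interval. The case of the interval $[0,\infty)$, which is the one treated in [2], will be called the *model problem*.

The functional $F$ is strongly convex and lower semicontinuous. It therefore has a unique minimizer $u$, and the energy error satisfies

$$\mathcal E(v):=F(v)-F(u)\ge\tfrac12\|u-v\|^2. \tag{2.3}$$

Given measurable sets $X_1,\dots,X_J\subset X$, let

$$V_i=\{v\in V:\ v=0\text{ outside }X_i\}.$$

Let $P_i$ be the orthogonal projection of $V$ onto $V_i$, and put

$$Q_i=I-P_i,\qquad Q=Q_J\cdots Q_1,\qquad T=\sum_{i=1}^JP_i,\qquad \lambda=\inf_{\|v\|=1}a(Tv,v).$$

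As in [2], we assume $V=V_1+\dots+V_J$. This is equivalent to $\lambda>0$. It is standard (see [15]) that $1/\lambda$ is the least constant $C_0$ such that every $v\in V$ has a decomposition $v=\sum_i v_i$ with $v_i\in V_i$ and $\sum_i\|v_i\|^2\le C_0\|v\|^2$.

For $w\in K$, denote by $S_iw$ the minimizer of $F$ over $w+V_i$, and let $S=S_J\cdots S_1$.

**Algorithm 2.1** (multiplicative). *Choose $u_0\in K$ and set $u_{n+1}=Su_n$.*

**Algorithm 2.2** (additive). *Choose $u_0\in K$ and a constant $\rho>0$. Given $u_n$, compute $v_i=S_iu_n-u_n$ for $i=1,\dots,J$, and set $u_{n+1}=u_n+\rho\sum_iv_i$.*

When $j=0$, the error operators of these algorithms are $Q$ and $I-\rho T$.

For the additive method we use a second assumption. It involves neither $j$ nor $f$, and it will be proved in both applications.

**A2:** *There is an integer $N\ge2$ with the following properties.*

(a) *Almost every point lies in at most $N$ of the sets $X_i$, and $\|\sum_iv_i\|^2\le N\sum_i\|v_i\|^2$ for all $v_i\in V_i$.*

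(b) *For each $\mu$ with $0<\mu<\min(\lambda,1)$ there are measurable functions $\theta_i\ge0$ with $\sum_i\theta_i=1$ such that, for all $w\in V$, we have $\theta_iw\in V_i$ and*

$$\sum_i\|P_iw-\mu\theta_iw\|^2\le\frac{N}{1-\mu}\,\Delta(w),\qquad \Delta(w):=\|w\|^2-\mu\sum_i\|\theta_iw\|^2. \tag{2.4}$$

Part (a) gives $\|Tw\|^2\le Na(Tw,w)$, and hence $\lambda\le\|T\|\le N$. Part (b) gives $\Delta(w)\ge0$.

**2.2. Some auxiliary estimates.** For $0\le c\in L^\infty(X,m)$, set $a_c(v,w)=a(v,w)+(cv,w)_0$. Let $Q_i^cz$ be the element of $z+V_i$ that is $a_c$-orthogonal to $V_i$. Thus $Q_i^0=Q_i$.

**Lemma 2.1.** *If $z,\zeta\in V$ and $|z|\le\zeta$, then $|Q_i^cz|\le Q_i\zeta$. Moreover, with $C$ the norm of the embedding $V\subset L^2$,*

$$\|(Q_i^c-Q_i^{c'})z\|\le C\,\|(c-c')Q_i^{c'}z\|_0\qquad\forall z\in V. \tag{2.5}$$

*In particular, $Q_i^c-Q_i$ is compact on $V$.*

*Proof.* The function $d=(Q_i^c-Q_i^{c'})z$ lies in $V_i$ and satisfies

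$$a_c(d,k)=-((c-c')Q_i^{c'}z,k)_0\qquad\forall k\in V_i. \tag{2.6}$$

The choice $k=d$ gives (2.5). Compactness follows from (2.5) with $c'=0$ and from A1.

Let $\zeta\ge0$ and $y=Q_i^c\zeta$. Then $y^-\in V_i$, so $0=a_c(y,y^-)\le-\|y^-\|^2$ by (2.1). Hence $Q_i^c$ preserves order, and $|z|\le\zeta$ implies $|Q_i^cz|\le Q_i^c\zeta$. Finally, apply (2.6) with $c'=0$, with $\zeta$ in place of $z$, and with $k=d^+$. This yields $\|d^+\|^2\le0$, that is, $Q_i^c\zeta\le Q_i\zeta$. □

The next lemma supplies the functions from which $\theta_i$ will be built. We use the resolvent of $T$ because $\lambda$ need not be an eigenvalue. Define $\eta\in V$ by

$$a(\eta,z)=\int_Xz\,dm\qquad\forall z\in V.$$

**Lemma 2.2.** *Let $0<\mu<\lambda$, and put*

$$\psi=(T-\mu I)^{-1}\eta,\qquad p_i=P_i\psi,\qquad s=\sum_ip_i,\qquad h_i=s-\mu p_i.$$

*Then $s=\mu\psi+\eta$, $\ p_i\ge0$ and $0\le\eta\le h_i\le s$. Furthermore,*

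$$a(p_i,z)=a(\psi,z),\qquad a(h_i,z)=\int_Xz\,dm\qquad\forall z\in V_i. \tag{2.7}$$

*Proof.* Let $\mathcal C$ be the closed convex cone of all $v\in V$ such that $a(v,z)\ge0$ whenever $0\le z\in V$. It contains $\eta$. If $v\in\mathcal C$, then testing with $v^-$ and with $(P_iv)^-\in V_i$ shows, by (2.1), that $v\ge0$ and $P_iv\ge0$. Also $Q_iv\in\mathcal C$, because $a(Q_iv,z)=a(v,Q_iz)$ and $Q_i$ preserves order.

The operator $\sum_iQ_i=JI-T$ is positive semidefinite, with norm $J-\lambda<J-\mu$. Therefore

$$\psi=\sum_{k\ge0}(J-\mu)^{-k-1}\Big(\sum_iQ_i\Big)^k\eta\in\mathcal C.$$

It follows that $p_i\ge0$ and $Q_i\psi\ge0$. Now $s=T\psi=\mu\psi+\eta$ and $h_i=\mu Q_i\psi+\eta$, which gives the remaining assertions. □

We call $j$ *regular* if $j(\cdot,0)$ is integrable, $j(x,\cdot)\in C^2(\mathbf R)$, and the derivatives $j'$, $j''$ in the second variable are bounded on $X\times\mathbf R$. In this case $K=V$, the functional $\Phi$ is Lipschitz continuous on $L^2$, and $F$ is Fréchet differentiable on $V$. For $w,\tilde w\in V$ we have

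$$F'(\tilde w)-F'(w)=a_c(\tilde w-w,\cdot),\qquad c=c[w,\tilde w]:=\int_0^1j''\big(\cdot,w+t(\tilde w-w)\big)\,dt. \tag{2.8}$$

**Lemma 2.3.** *Let $j$ be regular.*

(i) *For $w\in V$ we have $F'(S_iw)=F'(w)\circ Q_i^c$, where $c=c[w,S_iw]$.*

(ii) *If a curve $w_t$ in $V$ has derivative $z$ at $t=0$, then $S_iw_t$ has derivative $Q_i^{c_0}z$ there, where $c_0=j''(\cdot,S_iw_0)$.*

(iii) *The map $R=S-Q$ has bounded range, and $Rw_k\to Rw$ in $V$ whenever $w_k\rightharpoonup w$ in $V$.*

*Proof.* The functional $F'(S_iw)$ vanishes on $V_i$, and $S_iw-w\in V_i$. With $c=c[w,S_iw]$, formula (2.8) therefore gives

$$F'(S_iw)z=F'(S_iw)Q_i^cz=F'(w)Q_i^cz+a_c(S_iw-w,Q_i^cz)=F'(w)Q_i^cz.$$

This proves (i).

Since $F'(S_i\tilde w)-F'(S_iw)$ vanishes on $V_i$, formula (2.8) also gives

$$S_i\tilde w-S_iw=Q_i^c(\tilde w-w),\qquad c=c[S_iw,S_i\tilde w]. \tag{2.9}$$

By (2.5), the operators in (2.9) are uniformly bounded, so $S_i$ is Lipschitz continuous. Consequently the uniformly bounded functions $c_t=c[S_iw_0,S_iw_t]$ tend to $c_0$ in measure. By (2.5) and dominated convergence, $Q_i^{c_t}z\to Q_i^{c_0}z$. Dividing (2.9) by $t$ now proves (ii).

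For (iii), put $R_i=S_i-Q_i$. Then $R_iw\in V_i$ and

$$a(R_iw,k)=f(k)-(j'(\cdot,S_iw),k)_0\qquad\forall k\in V_i,$$

so $R_i$ has bounded range. By (2.9) and (2.5),

$$\|R_i\tilde w-R_iw\|\le C'\|Q_i(\tilde w-w)\|_0.$$

In view of the compact embedding, $R_i$ thus has both properties stated in (iii). They pass to $S-Q$ by induction on the number of factors. □

A general integrand is approximated by regular ones in the usual way. Set

$$\tilde j_k(x,r)=\inf_{r'\in\mathbf R}\{j(x,r')+k|r-r'|\}.$$

These functions are measurable because $m$ is complete (see [10, Chapter 14]). For almost every $x$ they are convex and $k$-Lipschitz in $r$, and they increase to $j$. Since $K\ne\emptyset$, the function $\tilde j_k(\cdot,0)$ is integrable.

Let $j_k$ be the convolution of $\tilde j_k$, in $r$, with a smooth even probability density supported in $[-k^{-2},k^{-2}]$. Then $j_k$ is regular and $\tilde j_k\le j_k\le\tilde j_k+1/k$. Denote the corresponding objects by $\Phi_k$, $F_k$, $S_i^{(k)}$ and $S^{(k)}$. We have

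$$\Phi_k\le\Phi+m(X)/k,\qquad \liminf_k\Phi_k(z_k)\ge\Phi(z)\quad\text{if }z_k\rightharpoonup z\text{ in }V. \tag{2.10}$$

For the second relation, use $j_k\ge\tilde j_l$ for $k\ge l$, let $k\to\infty$, and then let $l\to\infty$. The same argument applies along subsequences.

**Lemma 2.4.** *Suppose that $w_k\to w\in K$ in $V$ and $\Phi_k(w_k)\to\Phi(w)$. Put $y_k=S_i^{(k)}w_k$ and $y=S_iw$. Then $y_k\to y$ in $V$ and $\Phi_k(y_k)\to\Phi(y)$.*

*Proof.* Let $v=y-w$ and $e_k=y-w_k$, and define

$$d_k=\min(v^+,e_k^+)-\min(v^-,e_k^-).$$

Then $d_k\in V_i$, and $d_k\to v$ in $V$ by A1. At each point, $d_k$ lies between $0$ and $e_k$. Convexity therefore gives

$$\Phi_k(w_k+d_k)+\Phi_k(y-d_k)\le\Phi_k(w_k)+\Phi_k(y).$$

Since $y-d_k\to w$, it follows from (2.10) that $\limsup_k\Phi_k(w_k+d_k)\le\Phi(y)$. Hence

$$\limsup_kF_k(y_k)\le\limsup_kF_k(w_k+d_k)\le F(y). \tag{2.11}$$

In particular, $\{y_k\}$ is bounded. Each weak limit point lies in $w+V_i$ and, by (2.10) and (2.11), has energy at most $F(y)$. Thus $y_k\rightharpoonup y$. Now $\liminf\|y_k\|\ge\|y\|$ and $\liminf\Phi_k(y_k)\ge\Phi(y)$, so (2.11) forces $\|y_k\|\to\|y\|$ and $\Phi_k(y_k)\to\Phi(y)$. Weak convergence and convergence of the norms give $y_k\to y$. □

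**2.3. Rates of convergence.** We begin with the multiplicative method.

**Theorem 2.1.** *Assume A1. For every functional (2.2) and every $u_0\in K$, the iterates of Algorithm 2.1 satisfy*

$$\mathcal E(u_n)\le\|Q^n\|^2\,\mathcal E(u_0),\qquad n\ge1. \tag{2.12}$$

*Proof.* The sets $X_i$ need not be distinct, so $n$ sweeps form one sweep over a longer list. It is therefore enough to prove $\mathcal E(Sw)\le\|Q\|^2\mathcal E(w)$ for $w\in K$.

1\. Let $j$ be regular. Fix $\sigma>\|Q\|^2$ and consider

$$H(w)=\mathcal E(Sw)-\sigma\mathcal E(w).$$

With $S=Q+R$, we can write $H(w)=-\frac12(\sigma\|w\|^2-\|Qw\|^2)+H_1(w)$, where, up to a constant,

$$H_1(w)=a(Qw,Rw)+\tfrac12\|Rw\|^2+(\Phi-f)(Sw)-\sigma(\Phi-f)(w).$$

By Lemma 2.3(iii) and A1, the functional $H_1$ is weakly sequentially continuous and $|H_1(w)|\le C(1+\|w\|)$. The quadratic form $\sigma\|w\|^2-\|Qw\|^2$ is coercive, and hence weakly lower semicontinuous. Therefore $H$ attains its maximum over $V$ at some point $w$.

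2\. We show that $w=u$. Differentiate $H(w+tz)$ at $t=0$. By Lemma 2.3(ii), there are bounded functions $c_i\ge0$, independent of $z$, such that

$$F'(Sw)\,Q_J^{c_J}\cdots Q_1^{c_1}z=\sigma F'(w)z\qquad\forall z\in V.$$

By Lemma 2.3(i), there are bounded functions $b_i\ge0$ with $F'(Sw)=F'(w)\circ Q_1^{b_1}\cdots Q_J^{b_J}$. Together these give

$$F'(w)\circ(\sigma I-B)=0,\qquad B=Q_1^{b_1}\cdots Q_J^{b_J}\,Q_J^{c_J}\cdots Q_1^{c_1}. \tag{2.13}$$

The adjoint of $Q$ is $Q^*=Q_1\cdots Q_J$. By Lemma 2.1, $B-Q^*Q$ is compact. Since $\sigma I-Q^*Q$ is invertible, $\sigma I-B$ is a Fredholm operator of index zero.

Suppose that $Bz=\sigma z$. Repeated use of Lemma 2.1 gives $\sigma^k|z|=|B^kz|\le(Q^*Q)^k|z|$, and so

$$\sigma^k\|z\|_0\le C\|Q\|^{2k}\|z\|\qquad\forall k\ge1.$$

Thus $z=0$. It follows that $\sigma I-B$ is onto, and (2.13) yields $F'(w)=0$. Hence $w=u$.

Since $Su=u$, the maximum of $H$ is zero. Letting $\sigma$ decrease to $\|Q\|^2$ proves the estimate for regular $j$.

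3\. For general $j$, let $w\in K$ and put $\sigma=\|Q\|^2\le1$. The regular case gives

$$F_k(S^{(k)}w)\le\sigma F_k(w)+(1-\sigma)\min F_k\le\sigma F_k(w)+(1-\sigma)F_k(u).$$

By (2.10), $F_k(w)\to F(w)$ and $F_k(u)\to F(u)$. Applying Lemma 2.4 $J$ times, we find $F_k(S^{(k)}w)\to F(Sw)$. Passing to the limit finishes the proof. □

**Theorem 2.2.** *Assume A1 and A2, and let $0<\rho\le1/N$. For every functional (2.2) and every $u_0\in K$, the iterates of Algorithm 2.2 remain in $K$ and satisfy*

$$\mathcal E(u_{n+1})\le q\,\mathcal E(u_n),\qquad q=\max\{(1-\rho\lambda)^2,\ 1-\rho\}. \tag{2.14}$$

*Proof.* Choose $\mu\in(0,\lambda)$ such that $t:=\mu(2-\rho\mu)<1$. Since $\rho\mu\le1$, we have $\mu\le t<1$, and

$$1-\rho t=(1-\rho\mu)^2>1-\rho.$$

The infimum of $1-\rho t$ over all such $\mu$ is $q$. It therefore suffices to prove (2.14) with $1-\rho t$ in place of $q$.

1\. Put $\Psi(z)=\mathcal E(z)-\frac12\|u-z\|^2$. This is the sum of $\Phi$ and a continuous affine functional, and $\Psi(u)=0$. With $\theta_i$ from A2, write

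$$w=u_n,\qquad e=u-w,\qquad y_i=\theta_ie,\qquad v=\sum_iv_i.$$

At a point lying in exactly $k\le N$ of the sets $X_i$, the value of $w+\rho v$ is a convex combination of $w$, with weight $1-\rho k$, and of the $k$ corresponding values $w+v_i$, each with weight $\rho$. Hence $w+\rho v\in K$ and

$$\Psi(w+\rho v)\le\Psi(w)+\rho\sum_i\big[\Psi(w+v_i)-\Psi(w)\big]. \tag{2.15}$$

Likewise, $w+ty_i=(1-t\theta_i)w+t\theta_iu$ is a pointwise convex combination. Summing over $i$, we get

$$\sum_i\big[\Psi(w+ty_i)-\Psi(w)\big]\le-t\Psi(w). \tag{2.16}$$

In both inequalities, the affine part of $\Psi$ contributes equally to the two sides.

The correction $v_i$ minimizes $\frac12\|e-z\|^2+\Psi(w+z)$ over $z\in V_i$. Its optimality condition, tested with $z=ty_i$, reads

$$\Psi(w+v_i)\le\Psi(w+ty_i)+a(v_i-e,\,ty_i-v_i). \tag{2.17}$$

Insert (2.15)–(2.17) into $\mathcal E(u_{n+1})=\frac12\|e-\rho v\|^2+\Psi(w+\rho v)$, and use $\sum_iy_i=e$. The result is

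$$\mathcal E(u_{n+1})\le(1-\rho t)\mathcal E(u_n)+\rho r,$$

where

$$r=\frac\rho2\|v\|^2-\sum_i\|v_i\|^2+t\sum_ia(v_i,y_i)-\frac t2\|e\|^2.$$

2\. It remains to show that $r\le0$. Substitute $v_i=\mu y_i+d_i$, with $d_i\in V_i$, and $t=2\mu-\rho\mu^2$. This gives

$$r=-\mu(1-\rho\mu)\Delta(e)+\rho\mu\sum_ia(P_ie-\mu y_i,d_i)+\frac\rho2\Big\|\sum_id_i\Big\|^2-\sum_i\|d_i\|^2.$$

By A2(a), the last two terms together are at most $-\frac12\sum_i\|d_i\|^2$. Young's inequality, (2.4) and $\rho N\le1$ then yield

$$r\le-\mu(1-\rho\mu)\Delta(e)+\frac{\rho^2\mu^2}{2}\sum_i\|P_ie-\mu y_i\|^2\le-\mu\Delta(e)\Big[1-\rho\mu-\frac{\rho\mu}{2(1-\mu)}\Big].$$

Since $1-\mu\ge t-\mu=\mu(1-\rho\mu)$ and $\rho\le1/2$, we have

$$2(1-\mu)(1-\rho\mu)\ge2\mu(1-\rho\mu)^2\ge2\mu(1-\rho)\ge\rho\mu.$$

The bracket is therefore nonnegative, and $r\le0$. □

The model problem alone suffices to show that these constants are optimal.

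**Theorem 2.3.** *Assume A1 and fix $n\ge1$. For the model problem, consider the supremum of $\mathcal E(u_n)/\mathcal E(u_0)$ over all $f\in V'$ and all $u_0\in K$ with $u_0\ne u$.*

(i) *For Algorithm 2.1, the supremum equals $\|Q^n\|^2$.*

(ii) *Assume also A2 and $0<\rho\le1/N$. Suppose that $\lambda(2-\rho\lambda)\le1$, or that some nonzero function of $V$ vanishes outside the set $X^{(1)}$ of points lying in exactly one $X_i$. Then, for Algorithm 2.2, the supremum equals $q^n$.*

*Proof.* Only the lower bounds remain to be proved.

Let $0\ne e\in V$, and run either algorithm for the linear problem with initial error $e$. Let $Z$ be the finite set consisting of $e$ and of the errors of all iterates and all local solutions in the first $n$ steps. Put

$$u=\sum_{z\in Z}|z|,\qquad f=a(u,\cdot),\qquad u_0=u-e.$$

Then $u$ solves the model problem, and $u-z\ge0$ for every $z\in Z$. The constrained iterates therefore coincide with the linear ones, and $\mathcal E(v)=\frac12\|u-v\|^2$ on $K$. Taking the supremum over $e$ gives the lower bounds $\|Q^n\|^2$ and $\|(I-\rho T)^n\|^2=(1-\rho\lambda)^{2n}$. This proves (i). It also proves (ii) when $\lambda(2-\rho\lambda)\le1$, since then $q=(1-\rho\lambda)^2$.

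Now let $0\ne w\in V$ vanish outside $X^{(1)}$. Take $u_0=|w|$ and $f(v)=-M\int_Xv\,dm$ with $M>0$, so that $u=0$. On $X^{(1)}$ we have $u_{k+1}\ge(1-\rho)u_k$, because the local solutions are nonnegative. Hence

$$\frac{\mathcal E(u_n)}{\mathcal E(u_0)}\ge\frac{(1-\rho)^nM\int_X u_0\,dm}{\frac12\|u_0\|^2+M\int_X u_0\,dm}.$$

Letting $M\to\infty$ gives the remaining lower bound $(1-\rho)^n$. □

*Remark 2.1.* Suppose that the model problem is started with $0\le u_0\le u$, as in [2]. Then $u\pm(u-u_0)\in K$, so $a(u,u-u_0)=f(u-u_0)$ and $\mathcal E(u_0)=\frac12\|u-u_0\|^2$. By (2.3), Theorem 2.1 gives $\|u-u_n\|\le\|Q^n\|\,\|u-u_0\|$. If $\lambda\le1/2$, Theorem 2.2 gives

$$\|u-u_n\|\le(1-\rho\lambda)^n\|u-u_0\|$$

for the additive method. These are exactly the linear estimates.

## 3. AN APPLICATION TO ELLIPTIC OBSTACLE PROBLEMS

Let $\Omega\subset\mathbf R^d$ be a bounded connected Lipschitz domain, and let $\Gamma_1\subset\partial\Omega$ have positive surface measure. We take $X=\Omega$ with Lebesgue measure, and

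$$V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\},\qquad a(v,w)=\int_\Omega A\nabla v\cdot\nabla w\,dx.$$

The matrix $A(x)$ is measurable, symmetric, bounded and uniformly positive definite. The sets $X_i$ are open subsets $\Omega_i$ that cover $\Omega$. We require only $V=\sum_iV_i$, and no regularity of their boundaries. Let $N\ge2$ be an integer such that no point lies in more than $N$ of them.

Assumption A1 is classical here, with $a(v^+,v^-)=0$. Assumption A2(a) holds because the gradient of a function of $V_i$ vanishes almost everywhere outside $\Omega_i$. The substance lies in A2(b).

We use the following consequence of the weak Harnack inequality [4, Theorem 8.18]: a nonnegative weak supersolution in $\Omega$ either vanishes identically or has a positive lower bound on each compact subset of $\Omega$. Thus $\eta$ has such lower bounds, and so do the functions $h_i$ and $s$ of Lemma 2.2.

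**Lemma 3.1.** *Let $0<\mu<\min(\lambda,1)$. Then the functions $\theta_i=p_i/s$ satisfy A2(b).*

*Proof.* Clearly $\theta_i\ge0$ and $\sum_i\theta_i=1$.

1\. Let $\mathcal D$ be the space of all $w\in V$ for which $w/\eta$ is bounded. We claim that $\mathcal D$ is dense in $V$ and that $\mathcal D\cap V_i$ is dense in $V_i$.

For $0\le w\in V$, put $r_k=(w-k\eta)^+$. By (2.1),

$$\|r_k\|^2\le a(w-k\eta,r_k)\le a(w,r_k).$$

Thus $r_k$ is bounded in $V$. It tends to zero in $L^2$, hence weakly in $V$, and then strongly by the same inequality. Therefore $\min(w,k\eta)=w-r_k\to w$. These approximations lie in $V_i$ if $w$ does. Splitting a general function into its positive and negative parts proves the claim.

2\. Let $0\le h\in V$, and let $g,k$ be bounded functions in $H^1_{\rm loc}(\Omega)$ with $h\nabla g,\ h\nabla k\in L^2(\Omega)$. By the product rule, $gh$, $kh$ and $gkh$ belong to $H^1(\Omega)$. They are bounded in modulus by a multiple of $h$, so they belong to $V$. Expanding the gradients gives the ground state representation

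$$a(gh,kh)=\int_\Omega h^2A\nabla g\cdot\nabla k\,dx+a(h,gkh). \tag{3.1}$$

Fix $w\in\mathcal D$ and put $g=w/s$. This function is bounded, lies in $H^1_{\rm loc}(\Omega)$, and satisfies $s\nabla g=\nabla w-g\nabla s\in L^2(\Omega)$. It may therefore be used in (3.1) with $h=s$, $h=p_i$ or $h=h_i$. In particular, $\theta_iw=gp_i$ and $g^2p_i$ lie in $V_i$. By Lemma 2.2,

$$a(s,g^2s)-\mu\sum_ia(p_i,g^2p_i)=a(s-\mu\psi,g^2s)=\int_\Omega g^2s\,dx.$$

Set $W=s^2A\nabla g\cdot\nabla g+g^2s$. Using (3.1) with $k=g$, and $\sum_ip_i^2\le s^2$, we obtain

$$\Delta(w)=\int_\Omega\Big[\Big(s^2-\mu\sum_ip_i^2\Big)A\nabla g\cdot\nabla g+g^2s\Big]dx\ge(1-\mu)\int_\Omega W\,dx. \tag{3.2}$$

3\. Let $z\in\mathcal D\cap V_i$ and $k=z/h_i$. As in step 2, $k$ may be used in (3.1) with $h=h_i$. Both $k$ and $\nabla k$ vanish almost everywhere outside $\Omega_i$. Since $w-\mu\theta_iw=gh_i$, formulas (3.1) and (2.7) give

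$$a(P_iw-\mu\theta_iw,z)=a(gh_i,kh_i)=\int_{\Omega_i}\big(h_i^2A\nabla g\cdot\nabla k+gkh_i\big)\,dx$$

and

$$\|z\|^2=\int_{\Omega_i}\big(h_i^2A\nabla k\cdot\nabla k+k^2h_i\big)\,dx.$$

Apply the Cauchy–Schwarz inequality and use $h_i\le s$. Since $P_iw-\mu\theta_iw\in V_i$, and $z$ ranges over a dense subset of $V_i$, we find

$$\|P_iw-\mu\theta_iw\|^2\le\int_{\Omega_i}W\,dx. \tag{3.3}$$

Summing (3.3) over $i$ and using (3.2) proves (2.4) for $w\in\mathcal D$.

4\. By (3.2), multiplication by $\theta_i$ is bounded from $\mathcal D$ into $V_i$ in the energy norm. It is also bounded on $L^2$, so its continuous extension to $V$ is still multiplication by $\theta_i$. Hence $\theta_iV\subset V_i$, and (2.4) holds on all of $V$. □

Combining this lemma with Section 2, we obtain the following result.

**Theorem 3.1.** *In the setting of this section, let $F$ be any functional (2.2) and let $u_0\in K$. Then Algorithm 2.1 satisfies (2.12), and Algorithm 2.2 with $0<\rho\le1/N$ satisfies (2.14). For the model problem and each $n$, the constant $\|Q^n\|^2$ is the least one valid for all loads and initial guesses. The same is true of $q^n$ if $\lambda\le1/2$, or if some ball in $\Omega$ meets only one subdomain.*

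*Remark 3.1.* The decomposition $u-u_n=\sum_i\theta_i(u-u_n)$ respects the constraint, since $u_n+\theta_i(u-u_n)$ lies between $u_n$ and $u$. If $\lambda\le1$, then (3.2) shows that every $C_0>1/\lambda$ is admissible in the sense of [2, Definition 2.1]. Thus the constraint does not increase the infimum of the decomposition constants. The smooth partition of unity assumed in [2] can be replaced by the condition $V=\sum_iV_i$ alone.

*Remark 3.2.* Consider the Dirichlet Laplacian on $(0,L)\times(0,1)$, with subdomains $\{x_1<\beta\}$ and $\{x_1>\alpha\}$, where $0<\alpha<\beta<L$. The classical separation of variables gives

$$\|Q_1Q_2Q_1\|=\kappa:=\frac{\sinh\pi\alpha\;\sinh\pi(L-\beta)}{\sinh\pi\beta\;\sinh\pi(L-\alpha)},\qquad \|Q^n\|^2=\kappa^{2n-1}.$$

Hence the multiplicative method satisfies the sharp bound $\mathcal E(u_n)\le\kappa^{2n-1}\mathcal E(u_0)$ for every obstacle, whatever the shape of the free boundary.

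## 4. AN APPLICATION TO FINITE ELEMENT PROBLEMS

Let $V$ now be a space of continuous piecewise linear functions, with nodal basis $\{\phi_x\}$ indexed by the set $X$ of free nodes. We identify a function with its nodal values, so that products and positive parts are taken node by node. Let $m$ be the counting measure. Then (2.2) includes nodal obstacles and lumped convex nonlinearities.

As in [2, (4.5)], we assume

$$b_{xy}:=-a(\phi_x,\phi_y)\ge0\qquad\text{for }x\ne y. \tag{4.1}$$

For the Laplacian in two dimensions, this holds on meshes without obtuse angles.

The subdomains $\Omega_i$ are unions of elements, and $X_i$ consists of the nodes whose basis functions are supported in $\bar\Omega_i$. We assume that the sets $X_i$ cover $X$. Let $N\ge2$ be an integer such that no element lies in more than $N$ subdomains. If $x=y$ or $b_{xy}\ne0$, then $x$ and $y$ are vertices of a common element. In these cases,

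$$\{x,y\}\ \text{meets at most }N\text{ of the sets }X_i. \tag{4.2}$$

The argument below uses only (4.1) and (4.2), so it applies to any symmetric positive definite matrix and any covering of its index set with these properties.

**Lemma 4.1.** *Under (4.1) and (4.2), assumptions A1 and A2 hold.*

*Proof.* Assumption A1 is immediate from (4.1). Since $\eta\ge0$, we have $a(\phi_x,\phi_x)\eta_x\ge a(\eta,\phi_x)=1$. Hence $\eta$, $h_i$ and $s$ are positive at every node.

By the symmetry of the matrix, all $g,k,h\in V$ satisfy

$$a(gh,kh)=\sum_{\{x,y\}}b_{xy}h_xh_y(g_x-g_y)(k_x-k_y)+a(h,gkh), \tag{4.3}$$

where the sum runs over unordered pairs of distinct nodes.

1\. With $h=\eta$, formula (4.3) reads

$$\|k\eta\|^2=\sum_{\{x,y\}}b_{xy}\eta_x\eta_y(k_x-k_y)^2+\sum_xk_x^2\eta_x.$$

Take $k=\sum_iv_i/\eta$ with $v_i\in V_i$. By (4.2), at most $N$ indices $i$ contribute to each term. The Cauchy–Schwarz inequality gives A2(a).

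2\. Let $0<\mu<\min(\lambda,1)$ and $\theta_i=p_i/s$. For $w\in V$, put $g=w/s$ and

$$W_{xy}=b_{xy}s_xs_y(g_x-g_y)^2,\qquad W_x=g_x^2s_x.$$

We have $\sum_i(p_i)_x(p_i)_y\le s_xs_y$. The computation leading to (3.2), with (4.3) in place of (3.1), therefore gives

$$\Delta(w)\ge(1-\mu)\Big(\sum_{\{x,y\}}W_{xy}+\sum_xW_x\Big).$$

For $z\in V_i$ and $k=z/h_i$, formulas (4.3) and (2.7) give

$$a(P_iw-\mu\theta_iw,z)=\sum_{\{x,y\}\cap X_i\ne\emptyset}b_{xy}(h_i)_x(h_i)_y(g_x-g_y)(k_x-k_y)+\sum_{x\in X_i}g_xk_x(h_i)_x.$$

The same expression with $k$ in place of $g$ equals $\|z\|^2$. By the Cauchy–Schwarz inequality and $h_i\le s$,

$$\|P_iw-\mu\theta_iw\|^2\le\sum_{\{x,y\}\cap X_i\ne\emptyset}W_{xy}+\sum_{x\in X_i}W_x.$$

Summing over $i$ and using (4.2) proves (2.4). □

Theorems 2.1–2.3 now apply.

**Theorem 4.1.** *In the setting of this section, assume (4.1), let $F$ be any functional (2.2), and let $u_0\in K$. Then Algorithm 2.1 satisfies (2.12), and Algorithm 2.2 with $0<\rho\le1/N$ satisfies (2.14), where $Q$ and $\lambda$ belong to the linear finite element problem. For the model problem and each $n$, the constant $\|Q^n\|^2$ is the least one valid for all loads and initial guesses. The same is true of $q^n$ if $\lambda\le1/2$, or if some node lies in only one of the sets $X_i$.*

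That the comparison can fail for general overlapping subspaces was noted in [9]. We close with an example showing that, without (4.1), the loss can be arbitrarily large even for the Laplacian.

**Example 4.1.** Let $\Omega$ be the rhombus with vertices $(\pm2,0)$ and $(0,\pm1)$, with Dirichlet boundary conditions. Take the interior nodes $x_1=(-1,0)$, $x_2=(0,\epsilon)$ and $x_3=(1,0)$, where $0<\epsilon\le1/2$. Join these nodes to one another and to $(0,1)$. Join $x_1$ and $x_3$ to $(0,-1)$, and also to $(-2,0)$ and $(2,0)$, respectively.

Only the triangle $x_1x_2x_3$ degenerates as $\epsilon\to0$. The vertical derivative on it is $-\ell(v)/(2\epsilon)$, where $\ell(v)=v_1-2v_2+v_3$. Consequently,

$$\|v\|^2=\frac{\ell(v)^2}{4\epsilon}+\tilde a_\epsilon(v,v).$$

The form $\tilde a_\epsilon$ is equivalent to the Euclidean one, uniformly in $\epsilon$, because each interior node shares a nondegenerate triangle with a boundary node. Take $X_1=\{x_1,x_2\}$ and $X_2=\{x_2,x_3\}$.

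*The linear methods converge uniformly in $\epsilon$.* In the splitting

$$v=(v_1,\ v_2-v_3/2,\ 0)+(0,\ v_3/2,\ v_3),$$

the functional $\ell$ vanishes on the second term. The splitting is therefore uniformly stable, and $\lambda\ge\lambda_0>0$ with $\lambda_0$ independent of $\epsilon$. For $z=Q_1w$ we have $\|P_2z\|^2=a(Tz,z)\ge\lambda_0\|z\|^2$, so $\|Q\|^2\le1-\lambda_0$.

*The constrained methods do not.* By symmetry, the entries of the stiffness matrix satisfy $a_{11}=a_{33}$ and $a_{12}=a_{23}$. The ratio $\gamma=a_{13}/a_{11}$ satisfies $|\gamma|<1$ and $\gamma=1-O(\epsilon)$. Consider the model problem with

$$u=(1,0,1),\qquad f(v)=a(u,v)-2|a_{12}|\,v_2.$$

If $w=u+(\alpha,0,\beta)$ with $|\alpha|,|\beta|\le1$, then

$$S_1w=u+(-\gamma\beta,0,\beta),\qquad S_2w=u+(\alpha,0,-\gamma\alpha).$$

Indeed, both points are feasible. At each of them, the derivative of the energy vanishes in the updated outer variable and is nonnegative in the middle variable.

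Start from $u_0=u+(1,0,-1)$. Every additive step multiplies the error by $1-\rho(1-\gamma)$, and every multiplicative sweep after the first multiplies it by $\gamma^2$. Both factors tend to one as $\epsilon\to0$. Thus (2.12) and (2.14) both fail for small $\epsilon$.
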